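\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{hyperref}

\spnewtheorem{obs}{Observation}[section]{\bfseries}{\itshape}
\newcommand{\one}{\mathbf{e}}
\newcommand{\E}{\mathbb{E}}
\makeatletter
\renewcommand{\makeheadbox}{}
\makeatother

\title{How Many Cardinalities Need a Large Quadratic Penalty?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  We consider the smallest quadratic penalty that, together with the
  best linear penalty, turns a cardinality-constrained binary
  quadratic problem into an equivalent unconstrained one. For the
  sparsest $k$-subgraph problem on $n$ vertices it can be of order
  $n$, and we ask for how many values of $k$ this can happen in one
  graph. We show that at most $\exp(O(\epsilon^{-2}))$ cardinalities
  need a penalty of $\epsilon n$, independently of $n$. More
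  precisely, over graphs with at most $m$ edges, the worst case of the
  $t$-th largest optimal penalty is $\min\{\sqrt{m/\ln(t+1)},\,m/t\}$
  up to absolute constants. Over graphs with $n$ vertices, the worst
  case of the mean optimal penalty is $n/(\ln n)^{1/2+o(1)}$. The
  linear term is guaranteed to reduce the mean quadratic penalty by an
  unbounded factor when the edge density is much larger than
  $1/\ln n$, and this threshold is sharp in order.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Quantum annealers and many classical heuristics accept problems only
in quadratic unconstrained binary optimization (QUBO) form. A
constraint $\one^\top x=k$ is usually brought into this form by adding
$\eta(\one^\top x-k)^2$ to the objective~\cite{Lucas}. A large $\eta$
hides the objective from the solver, so one would like to know how
small it can be.

Lasserre~\cite{Lasserre} and Gusmeroli and Wiegele~\cite{EXPEDIS} give
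sufficient values for general linear constraints. Alessandroni et
al.~\cite{BigM} give a semidefinite recipe and show that finding the
best value is $NP$-hard. Ohzeki~\cite{Ohzeki} and Mirkarimi et
al.~\cite{Mirkarimi} replace the quadratic term by a linear one. As
the latter authors point out, this can fail when the optimal value is
not a convex function of the cardinality.

The closest works concern the sparsest $k$-subgraph (SkS) problem.
Bihani, Ku\v{z}el, Povh, and Pucher~\cite{BKPP} prove that $\eta>k-1$
always suffices. They obtain smaller penalties under the hypothesis
that the increments of the optimal value are monotone. Ku\v{z}el,
Koniorczyk, and Povh~\cite{KKP} combine the two kinds of penalty and
study the infimum $\eta^*$ of the admissible quadratic coefficients.
They prove $\eta^*\le(k-1)/2$, so their bounds credit the linear term
with a factor of two. They also argue heuristically that $\eta^*$ is
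close to zero wherever the increments vary slowly, and their iterative
method indeed ends with $\eta<1$ on average.

The unconditional bounds thus treat one cardinality at a time, and the
smaller estimates assume that the increments behave regularly. Here we
ask how much regularity is automatic: \emph{can a single graph need a
large quadratic penalty at many cardinalities?} We prove that in a
graph with $m$ edges the $t$-th largest optimal penalty is at most
$17\sqrt{m/\ln(t+1)}$. The reason is that the increments cannot cross
a wide interval many times, and this holds for every quadratic
objective with bounded couplings. The slow decay in $t$ is real. In
terms of the number of edges we construct graphs that match the bound
up to a constant. In terms of the number of vertices we match it up to
a factor $(\ln\ln t)^{1/4+o(1)}$, which we have not been able to
remove.

The scale $\exp(O(\epsilon^{-2}))$ is familiar from the weak
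regularity lemma of Frieze and Kannan~\cite{FK}. That lemma
approximates the optimal values to within $\epsilon n^2$, whereas
penalties depend on their second differences, which are at most $n$ in
absolute value. We use instead the relation between information and
estimation error in a Gaussian channel, due to Guo, Shamai, and
Verd\'u~\cite{GSV}; see~\cite{PZ,Zadik} for related statistical
approaches to Gaussian processes. Our dense examples use the real
mutually unbiased bases that arise from quadratic forms over
$\mathbb{F}_2$~\cite{CCKS}.

Section~\ref{sec:setup} expresses the optimal penalty through the
optimal values, and Section~\ref{sec:upper} proves the upper bound.
The extremal graphs are built in Section~\ref{sec:sks}.
Section~\ref{sec:comparison} determines when the linear term gains
more than a constant factor, and Section~\ref{sec:summary} concludes.

\section{Optimal Penalties for a Cardinality Constraint}
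\label{sec:setup}

Let $Q\in\mathbb{R}^{n\times n}$ be symmetric, $n\ge2$. We write $x_S$
for the incidence vector of $S\subseteq\{1,\dots,n\}$ and put
\[
  f(S):=\tfrac12x_S^\top Qx_S,\qquad
  q_l:=\min_{|S|=l}f(S),\qquad
  d_l:=q_l-q_{l-1}.
\]
For each $0\le l\le n$ we fix a set $S_l$ attaining $q_l$. For
$1\le k\le n-1$, the encoding studied in~\cite{KKP} is
\begin{equation}\label{eq:qubo}
  \min_{x\in\{0,1\}^n}\ \tfrac12x^\top Qx-\lambda(\one^\top x-k)
  +\eta(\one^\top x-k)^2,
\end{equation}
where $\one$ is the vector of ones. We call it \emph{exact} if all of
its minimizers have cardinality~$k$.

\begin{definition}
Let $\eta_k^*$ be the infimum of those $\eta\ge0$ for
which~\eqref{eq:qubo} is exact for some $\lambda$. Let $\eta_k^0$ be
the same infimum with $\lambda=0$. We denote the numbers $\eta_k^*$ in
decreasing order by $\eta^*_{(1)}\ge\dots\ge\eta^*_{(n-1)}$, and the
means of $\eta_k^*$ and $\eta_k^0$ over $k$ by $\bar\eta^*$ and
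$\bar\eta^0$.
\end{definition}

\begin{proposition}\label{prop:formula}
We have $\eta_k^0=\max\{0,\max_{l\ne k}(q_k-q_l)/(l-k)^2\}$ and
\begin{equation}\label{eq:formula}
  \eta_k^*=\max\Biggl\{0,\
  \max_{\substack{1\le a\le k\\ 1\le b\le n-k}}\frac1{a+b}
  \Bigl(\frac{q_k-q_{k-a}}{a}-\frac{q_{k+b}-q_k}{b}\Bigr)\Biggr\}.
\end{equation}
\end{proposition}
\begin{proof}
Exactness means that $q_l-\lambda(l-k)+\eta(l-k)^2>q_k$ for all
$l\ne k$. Setting $\lambda=0$ gives the first formula. In general the
condition reads
\[
  \frac{q_k-q_{k-a}}{a}-\eta a<\lambda<\frac{q_{k+b}-q_k}{b}+\eta b
  \qquad\text{for all }a,b.
\]
Such a $\lambda$ exists if and only if each lower bound is smaller
than each upper bound, which gives~\eqref{eq:formula}. \qed
\end{proof}

Penalties scale with $Q$, so from now on we assume $|Q_{uv}|\le1$ for
$u\ne v$. The diagonal is arbitrary. Let $R$ be $Q$ with its diagonal
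replaced by zeros, and let
\[
  W:=\sum_{u<v}|Q_{uv}|,\qquad
  g_v(S):=\tfrac12Q_{vv}+(Rx_S)_v,\qquad
  R(Y):=\tfrac12x_Y^\top Rx_Y .
\]
The Frobenius norm of $R$ satisfies $\|R\|_F^2\le2W$. Expanding $f$
gives
\begin{align}
  f(S\setminus Y)&=f(S)-\sum_{v\in Y}g_v(S)+R(Y)
    &&\text{if }Y\subseteq S,\label{eq:remove}\\
  f(S\cup Y)&=f(S)+\sum_{v\in Y}g_v(S)+R(Y)
    &&\text{if }Y\cap S=\emptyset.\label{eq:add}
\end{align}
The case $S=S_l$, $Y=\{v\}$ has the following consequence.

\begin{obs}[Local fields]\label{obs:fields}
We have $g_v(S_l)\le d_l$ for $v\in S_l$, and $g_v(S_l)\ge d_{l+1}$
for $v\notin S_l$.
\end{obs}

Below, $\|\cdot\|$ is the Euclidean norm, and $c,C$ denote positive
absolute constants that may differ between statements.

\section{Large Quadratic Penalties Are Rare}
\label{sec:upper}

By~\eqref{eq:formula}, a large penalty is needed only where the
increments $d_l$ fall steeply. In order to fall often they have to
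rise often. We will show that different rises yield optimal sets whose
differences are stretched by $R$, and that there is room for only a
few such sets.

\subsection{A Packing Bound for Binary Vectors}

The next bound depends neither on the dimension nor on the distances
between the points. Its proof includes the instance of the identity
of~\cite{GSV} that we need.

\begin{lemma}\label{lem:packing}
Let $M\in\mathbb{R}^{n\times n}$ and $X\subseteq\{0,1\}^n$ satisfy
$\|M(y-x)\|\ge\|y-x\|$ for all $x,y\in X$. Then
$|X|\le\exp(4\|M\|_F^2)$.
\end{lemma}
\begin{proof}
Assume $X\ne\emptyset$. Let $x$ be uniform on $X$ and let $\xi$ be an
independent standard Gaussian vector. For $\beta\ge0$ put
\[
  \Phi(\beta):=\E\ln\sum_{y\in X}
  \exp\Bigl(\beta\,\xi^\top M(y-x)-\frac{\beta^2}{2}\|M(y-x)\|^2\Bigr).
\]
Then $\Phi(0)=\ln|X|$. The term $y=x$ equals $1$. Every other term is
at most $\exp(\|\xi\|^2/2)$ and tends to $0$ as $\beta\to\infty$. By
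dominated convergence, $\Phi(\beta)\to0$.

Fix $\beta>0$. Given $x$ and $\xi$, draw $y\in X$ with probability
proportional to its term in the sum, and set
\[
  \Phi_1:=\E\,\xi^\top M(y-x),\qquad \Phi_2:=\E\|M(y-x)\|^2 .
\]
Differentiating under the expectation gives
$\Phi'(\beta)=\Phi_1-\beta\Phi_2$.

Let $\psi:=\beta Mx+\xi$. The probability of drawing $y$ is
proportional to $\exp(-\|\psi-\beta My\|^2/2)$, so $y$ is a sample
from the conditional law of $x$ given $\psi$. Hence $(y,\psi)$ and
$(x,\psi)$ have the same law. In particular,
$\psi-\beta My=\xi-\beta M(y-x)$ has the law of $\xi$. Comparing the
expected squared norms gives $\beta\Phi_2=2\Phi_1$, and therefore
\[
  -\Phi'(\beta)=\Phi_1=2\Phi_1-\frac\beta2\Phi_2 .
\]
Put $\zeta:=M^\top\xi$. By the hypothesis, and since
$y_v-x_v\in\{0,\pm1\}$,
\[
  -\Phi'(\beta)
  \le\E\sum_v\Bigl(2\zeta_v(y_v-x_v)-\frac\beta2(y_v-x_v)^2\Bigr)
  \le\E\sum_v\max\Bigl\{0,\,2|\zeta_v|-\frac\beta2\Bigr\}.
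\]
Integrating over $\beta>0$ yields
$\ln|X|\le4\,\E\|\zeta\|^2=4\|M\|_F^2$. \qed
\end{proof}

\subsection{Oscillation of the Increments}

Fix $\tau\in\mathbb{R}$ and $\epsilon>0$. An \emph{ascent} across
$[\tau-\epsilon,\tau+\epsilon]$ is an interval of integers $[i,j]$
with $1\le i<j\le n$, $d_i\le\tau-\epsilon$ and $d_j\ge\tau+\epsilon$.

\begin{proposition}\label{prop:ascents}
There are at most $4\exp(65W/\epsilon^2)$ pairwise disjoint ascents
across $[\tau-\epsilon,\tau+\epsilon]$.
\end{proposition}
\begin{proof}
Replacing $Q$ by $Q-2\tau I$, we may assume $\tau=0$. Fix a family of
pairwise disjoint ascents. An ascent $[i,j]$ has \emph{type I} if
$q_{j-1}\le q_i$, and then its \emph{representative} is $j-1$.
Otherwise it has \emph{type II}, and its representative is $i$. In the
second case $q_j>q_{j-1}>q_i$. The \emph{width} of the ascent is
$j-i$.

Let $T:=\lfloor2W/\epsilon^2\rfloor+1$. For each type, put the ascents
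of width at most $\epsilon$ into one class. Deal the wider ones
cyclically, from left to right, into $T$ further classes. The number
of classes is at most $2(T+1)\le4\exp(W/\epsilon^2)$. We claim that
the representatives $k<l$ of two ascents in the same class satisfy
\begin{equation}\label{eq:stretch}
  \|R(x_{S_l}-x_{S_k})\|^2\ge\frac{\epsilon^2}{8}\|x_{S_l}-x_{S_k}\|^2 .
\end{equation}
Lemma~\ref{lem:packing} with $M=\sqrt8R/\epsilon$ then bounds the size
of each class by $\exp(64W/\epsilon^2)$, and the proposition follows.

To prove the claim, let $P:=S_l\setminus S_k$ and $p:=|P|$. Then
$p\ge l-k$ and $\|x_{S_l}-x_{S_k}\|^2\le2p$. Let $h$ be the width of
the right ascent for type~I, and of the left ascent for type~II. The
two ascents are disjoint, so $1\le h\le l-k\le p$. For a uniformly
random $h$-element subset $Y$ of $P$ we have
\begin{equation}\label{eq:RY}
  \E R(Y)\le\min\Bigl\{\frac{h^2}{2},\,\frac{h^2}{p^2}W\Bigr\}
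  \le\frac{h\epsilon}{2}.
\end{equation}
The last step is clear if $h\le\epsilon$. Otherwise, by the cyclic
dealing, $l-k$ is at least the total width of $T$ ascents wider than
$\epsilon$. Then $p\ge T\epsilon\ge2W/\epsilon$, and
$h^2W/p^2\le hW/p\le h\epsilon/2$.

Write $\bar g(S)$ for the mean of $g_v(S)$ over $v\in P$.

\emph{Type I.} Here $q_l\le q_{l-h}$. By~\eqref{eq:remove}
and~\eqref{eq:RY},
\[
  q_l\le\E f(S_l\setminus Y)\le q_l-h\bar g(S_l)+h\epsilon/2,
\]
so $\bar g(S_l)\le\epsilon/2$. Observation~\ref{obs:fields} gives
$\bar g(S_k)\ge d_{k+1}\ge\epsilon$.

\emph{Type II.} Here $q_k\le q_{k+h}$. By~\eqref{eq:add}
and~\eqref{eq:RY},
\[
  q_k\le\E f(S_k\cup Y)\le q_k+h\bar g(S_k)+h\epsilon/2,
\]
so $\bar g(S_k)\ge-\epsilon/2$. Observation~\ref{obs:fields} gives
$\bar g(S_l)\le d_l\le-\epsilon$.

In both cases the coordinates of $R(x_{S_l}-x_{S_k})$ indexed by $P$
have mean $\bar g(S_l)-\bar g(S_k)\le-\epsilon/2$. The sum of their
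squares is thus at least $p\epsilon^2/4$, which
proves~\eqref{eq:stretch}. \qed
\end{proof}

\subsection{The Penalty Bound}

\begin{theorem}\label{thm:upper}
Let $Q$ be symmetric with $|Q_{uv}|\le1$ for $u\ne v$. Then for all
$1\le t\le n-1$,
\[
  \eta^*_{(t)}\le17\sqrt{\frac{W}{\ln(t+1)}} .
\]
\end{theorem}
\begin{proof}
Assume $\eta:=\eta^*_{(t)}>0$ and put $K:=W/\eta^2$. Call an interval
of integers $[i,j]$ with $1\le i<j\le n$ a \emph{descent} if
$d_i-d_j\ge\eta(j-i+1)$. Every $k$ with $\eta_k^*\ge\eta$ lies in a
descent. Indeed, by~\eqref{eq:formula} there are $a,b$ such that the
mean of $d_{k-a+1},\dots,d_k$ exceeds the mean of
$d_{k+1},\dots,d_{k+b}$ by at least $\eta(a+b)$. It suffices to take a
largest term $d_i$ of the first list and a smallest term $d_j$ of the
second.

Let $I_v$ be the smallest real interval containing all values of
$g_v$. Its length is $\sum_u|R_{uv}|$, and these lengths add up to
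$2W$. For a descent $[i,j]$ let $P:=S_j\setminus S_{i-1}\ne\emptyset$.
By Observation~\ref{obs:fields}, each $v\in P$ satisfies
$g_v(S_j)\le d_j<d_i\le g_v(S_{i-1})$. Hence $[d_j,d_i]\subseteq I_v$
for all $v\in P$, and
\[
  2\eta\le d_i-d_j\le|S_j\mathbin{\triangle}S_{i-1}|\le2|P| .
\]
This has two consequences.
\begin{enumerate}
\item[(i)] We have $(d_i-d_j)^2/2\le|P|(d_i-d_j)\le2W$, so
  $2\le j-i+1\le2\sqrt K$. In particular $K\ge1$.
\item[(ii)] Let $\Omega$ be the union of the intervals $[d_j,d_i]$
  over all descents. Each point of $\Omega$ lies in $I_v$ for at least
  $\eta$ indices $v$, so $\Omega$ has measure at most $2W/\eta$. It
  therefore contains at most $2K$ \emph{cells}
  $[\nu\eta,(\nu+1)\eta]$, $\nu\in\mathbb{Z}$.
\end{enumerate}

Take a maximal family of pairwise disjoint descents, and let $J$ be
its size. Every descent meets a member of the family, so (i) gives
$t\le6\sqrt K\,J$. To each member $[i,j]$ assign a cell contained in
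$[d_j,d_i]$; one exists because $d_i-d_j\ge2\eta$. Let
$[i_1,j_1],[i_2,j_2],\dots$ be the members with a given cell, from
left to right. Then $[j_1,i_2],[j_2,i_3],\dots$ are pairwise disjoint
ascents across this cell. By Proposition~\ref{prop:ascents} with
$\epsilon=\eta/2$, the cell is assigned to at most $1+4\exp(260K)$
members. Together with (ii) this gives
\[
  t\le6\sqrt K\cdot2K\cdot5\exp(260K).
\]
As $K\ge1$, we get $\ln(t+1)\le\ln61+\frac32\ln K+260K\le266K$, and
$266<17^2$. \qed
\end{proof}

\begin{corollary}\label{cor:mean}
Under the same assumptions, for every $\epsilon>0$ at most
$\exp(145/\epsilon^2)$ cardinalities have $\eta_k^*\ge\epsilon n$.
Moreover,
\[
  \bar\eta^*\le C\sqrt{W/\ln n}\le Cn/\sqrt{\ln n}.
\]
\end{corollary}
\begin{proof}
Use $W\le n^2/2$ and
$\sum_{t<n}(\ln(t+1))^{-1/2}=O(n/\sqrt{\ln n})$. The latter follows by
splitting the sum at $t=\sqrt n$. \qed
\end{proof}

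\section{Sharpness for the Sparsest \texorpdfstring{$k$}{k}-Subgraph Problem}
\label{sec:sks}

We now let $Q$ be the adjacency matrix of a simple graph $G$. Then $W$
is the number of edges, and $f(S)=e_G(S)$ is the number of edges
induced by $S$. We look for graphs in which, after subtracting a
linear term, many cardinalities of one parity tie exactly for the
minimum, while those of the other parity are much worse.

\subsection{Gadgets}

It is convenient to allow vertex weights first and to remove them
afterwards.

\begin{definition}
A \emph{gadget} is a graph $G$ with integer vertex weights $w_v$. Its
energy is $F(S):=e_G(S)+\sum_{v\in S}w_v$. It has \emph{margin}
$\kappa$ if $F(S)\ge\min F+\kappa$ whenever $|S|$ is odd. It has
\emph{length} $\ell$ if there are $\ell$ consecutive even numbers,
each of which is the cardinality of a minimizer of $F$.
\end{definition}

A disjoint union of gadgets of margin $\kappa$ has margin $\kappa$,
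because an odd set meets some part in an odd set. The empty gadget has
length $1$ and every margin.

\begin{lemma}[Removing the weights]\label{lem:anchor}
Let $\Lambda,t\ge1$ be integers. Suppose that a gadget on $N$ vertices
has $|w_v|\le\Lambda$, margin $\kappa\le\Lambda$ and length $t+1$. For
every $n\ge4\max\{N,\Lambda\}$ there is a graph on $n$ vertices with
$\eta^*_{(t)}\ge\kappa$. It has between $\Lambda N$ and $3\Lambda N$
more edges than the gadget, and its maximum degree exceeds that of the
gadget by at most $3\Lambda$.
\end{lemma}
\begin{proof}
Add an independent set $V_0$ of $N_0:=n-N\ge3\max\{N,\Lambda\}$
vertices, ordered cyclically. Join each old vertex $v$ in turn to the
next $2\Lambda+w_v$ vertices of $V_0$. In the resulting graph $G'$,
every vertex of $V_0$ has degree at most
$\lceil3\Lambda N/N_0\rceil\le\Lambda$.

Let $\Psi(S):=e_{G'}(S)-2\Lambda|S|$. Adding a missing vertex of $V_0$
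lowers $\Psi$ by at least $\Lambda$. For $S\supseteq V_0$ we have
$\Psi(S)=F(S\setminus V_0)-2\Lambda N_0$. Thus the minimizers of
$\Psi$ are the unions of $V_0$ with minimizers of $F$, and
$\Psi(S)\ge\min\Psi+\kappa$ whenever $|S|-N_0$ is odd. Consequently
$2q_k-q_{k-1}-q_{k+1}\ge2\kappa$ for $t$ values of $k$. Now
use~\eqref{eq:formula} with $a=b=1$. \qed
\end{proof}

Our gadgets consist of independent blocks joined by quasirandom
bipartite graphs. To preserve exact ties, the rounding error has to
vanish on unions of blocks. For a subset $X$ of a block $V$ we write
$\delta(X):=\min\{|X|,|V\setminus X|\}$.

\begin{lemma}[Rounding]\label{lem:round}
Let $V,V'$ be disjoint nonempty blocks of size at most $\sigma$, where
$\sigma\ge20$, and let $0\le\mu\le|V||V'|$ be an integer. There is a
bipartite graph $G$ between $V$ and $V'$ such that for all
$X\subseteq V$ and $Y\subseteq V'$,
\[
  \Bigl|e_G(X\cup Y)-\mu\frac{|X||Y|}{|V||V'|}\Bigr|
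  \le\sqrt{\sigma\ln\sigma}\,\bigl(\delta(X)+\delta(Y)\bigr).
\]
\end{lemma}
\begin{proof}
Choose a set of exactly $\mu$ edges uniformly at random. Let
$j:=\delta(X)+\delta(Y)$. For $j=0$ the error is zero. For $j\ge1$,
either $X\times Y$ or its complement in $V\times V'$ has at most
$\sigma j$ elements, and the two sets have the same absolute error.

By Hoeffding's inequality~\cite{Hoeffding}, the sum of $\nu$ values
drawn without replacement from a population of zeros and ones deviates
from its mean by more than $a$ with probability at most
$2\exp(-2a^2/\nu)$. So the pair $(X,Y)$ fails with probability at most
$2\sigma^{-2j}$. There are at most $4(2\sigma)^j$ pairs with a given
$j$, and $\sum_{j\ge1}8(2/\sigma)^j=16/(\sigma-2)<1$. \qed
\end{proof}

Let $1\le\gamma\le B$ be integers. A \emph{$(B,\gamma)$-pattern} is a
symmetric positive semidefinite $B\times B$ matrix whose diagonal
entries equal $\gamma$ and whose other entries lie in $\{0,1,2\}$.

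\begin{proposition}\label{prop:blowup}
Let $\Gamma$ be a $(B,\gamma)$-pattern and $z^0\in\{0,1\}^B$. Let $s$
be a positive integer with
\begin{equation}\label{eq:slarge}
  s\ge(32B/\gamma)^2\ln(4s),
\end{equation}
and let $s_1,\dots,s_B\in[2s,4s]$ be even integers. There is a gadget
consisting of independent blocks of sizes $s_1,\dots,s_B$ such that
\begin{enumerate}
\item[(a)] blocks $i\ne j$ are joined by $2\Gamma_{ij}s^2$ edges, and
  $|w_v|\le3Bs$ for all $v$;
\item[(b)] it has margin $\gamma s/16$;
\item[(c)] for every $z\in\{0,1\}^B$ with $\Gamma z=\Gamma z^0$, it
  has a minimizer of cardinality $\sum_is_iz_i$.
\end{enumerate}
\end{proposition}
\begin{proof}
Consider the function
\begin{align*}
  \varphi(z)&:=(z-z^0)^\top\Gamma(z-z^0)+\gamma\sum_iz_i(1-z_i)\\
  &\phantom{:}=\sum_{i<j}2\Gamma_{ij}z_iz_j+\sum_ib_iz_i+b_0 .
\end{align*}
For $i\ge1$ the coefficient $b_i=\gamma-2(\Gamma z^0)_i$ is an integer
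with $|b_i|\le5B$.

Call the blocks $V_1,\dots,V_B$. Join $V_i$ and $V_j$ using
Lemma~\ref{lem:round} with $\sigma=4s$ and
$\mu=2\Gamma_{ij}s^2\le s_is_j$. Give each vertex of $V_i$ the weight
$b_is^2/s_i$, rounded up or down so that the weights in $V_i$ add up
to $b_is^2$. This gives~(a).

For a vertex set $S$ put $z_i:=|S\cap V_i|/s_i$ and
$\delta_i:=\delta(S\cap V_i)$, and let $\theta:=\sqrt{4s\ln(4s)}$. The
rounding errors of the weights in $V_i$ add up to zero, so the weight
of $S\cap V_i$ differs from $s^2b_iz_i$ by at most $\delta_i$.
With~\eqref{eq:slarge} we obtain
\[
  \bigl|F(S)+s^2b_0-s^2\varphi(z)\bigr|
  \le\bigl((B-1)\theta+1\bigr)\sum_i\delta_i
  \le B\theta\sum_i\delta_i\le\frac{\gamma s}{16}\sum_i\delta_i .
\]
Since $\Gamma$ is positive semidefinite and
$z_i(1-z_i)\ge\delta_i/(2s_i)\ge\delta_i/(8s)$, we also have
$s^2\varphi(z)\ge\frac{\gamma s}{8}\sum_i\delta_i$. Therefore
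\[
  F(S)\ge-s^2b_0+\frac{\gamma s}{16}\sum_i\delta_i .
\]
If $S$ is a union of blocks with $\Gamma z=\Gamma z^0$, then
$\varphi(z)$ and all $\delta_i$ vanish, so $F(S)=-s^2b_0$. This
proves~(c). A set of odd cardinality is not a union of blocks, so it
has $\sum_i\delta_i\ge1$. This proves~(b). \qed
\end{proof}

The simplest pattern is the $2\times2$ matrix of ones. Take
$z^0=(1,0)$ and block sizes $2s$ and $2s+2a$, where $1\le a\le s$.
Condition~\eqref{eq:slarge} holds for $s\ge s_0:=10^5$. We call the
resulting gadget an \emph{$s$-switch}. It has at most $6s$ vertices,
$2s^2$ edges, maximum degree at most $4s$, weights bounded by $6s$ in
absolute value, and margin $s/16$. It has minimizers of cardinalities
$2s$ and $2s+2a$.

\begin{obs}[Extending a gadget]\label{obs:extend}
Let $s\ge s_0$. A gadget of length $\ell_0$ can be extended to length
$t+1$ by taking its disjoint union with at most
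\[
  1+\max\Bigl\{0,\ \log_2\frac{\min\{s,t+1\}}{\ell_0}\Bigr\}+\frac ts
\]
$s$-switches.
\end{obs}
\begin{proof}
While the current length $\ell$ is at most $t$, add a switch with
$a=\min\{\ell,s\}$. This raises the length to $\ell+a$. Each step with
$\ell<s$ doubles the length. Each other step adds $s$ to a length in
$[s,t]$, so there are at most $t/s$ of those. \qed
\end{proof}

\subsection{Graphs with a Given Number of Edges}

\begin{theorem}\label{thm:edges}
There is a constant $c>0$ such that for all integers $1\le t\le cm$,
the maximum of $\eta^*_{(t)}$ over graphs with at most $m$ edges and
more than $t$ vertices is
\[
  \Theta\Bigl(\min\Bigl\{\sqrt{\frac{m}{\ln(t+1)}},\ \frac mt\Bigr\}\Bigr),
\]
with absolute implied constants.
\end{theorem}
\begin{proof}
\emph{Upper bound.} The first term comes from Theorem~\ref{thm:upper}.
By Observation~\ref{obs:fields}, each of the $n-l+1$ vertices outside
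$S_{l-1}$ has at least $d_l$ neighbors in $S_{l-1}$. Hence
$0\le d_l\le m/(n-l+1)$, and~\eqref{eq:formula} gives
$\eta_k^*\le m/(2(n-k+1))$. Among any $t$ cardinalities one satisfies
$k\le n-t$, so $\eta^*_{(t)}\le m/(2t)$.

\emph{Lower bound.} Let $\mu$ be the minimum in the statement and
$s:=\lfloor\mu/200\rfloor$. Since $m\ge m/t\ge1/c$ and $t\le m$, we
have $s\ge s_0$ if $c$ is small. By Observation~\ref{obs:extend},
applied to the empty gadget, a union of
\begin{equation}\label{eq:T}
  T\le1+\log_2(t+1)+t/s\le3\ln(t+1)+t/s
\end{equation}
$s$-switches has length $t+1$. It has $N\le6sT$ vertices.
Lemma~\ref{lem:anchor} with $\Lambda=6s$ gives a graph with
$\eta^*_{(t)}\ge s/16$. Its number of edges is at most
\[
  2s^2T+18sN\le110s^2T\le330s^2\ln(t+1)+110st\le m,
\]
as required. \qed
\end{proof}

\subsection{Graphs with a Given Number of Vertices}

A union of about $\ln t$ switches on $n$ vertices has a margin of
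order only $n/\ln t$, because it leaves most pairs of vertices unused.
To approach $n/\sqrt{\ln t}$ we need a pattern with $\gamma$ close to
$\sqrt B$ for which $\Gamma z=\Gamma z^0$ still has exponentially many
binary solutions.

\begin{proposition}\label{prop:pattern}
For every sufficiently large even $r$, let
\[
  \rho:=\lceil\sqrt{r\ln r}\,\rceil,\qquad L:=4\rho,\qquad
  B:=L2^r,\qquad \gamma:=2^{r/2}+1 .
\]
There are a $(B,\gamma)$-pattern $\Gamma$ and a set
$Z\subseteq\{0,1\}^B$ with $|Z|\ge2^{B/2}$ on which both $\Gamma z$
and $\one^\top z$ are constant.
\end{proposition}
\begin{proof}
Put $p:=2^r$. Let $\mathbb{F}$ be the field with $\sqrt p$ elements
and $\chi\colon\mathbb{F}\to\{\pm1\}$ a nontrivial additive character.
Choose $\mathcal{A}\subseteq\mathbb{F}$ with $|\mathcal{A}|=L$. Let
$U$ be the $p\times B$ matrix with rows indexed by
$(u,v)\in\mathbb{F}^2$, columns indexed by
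$(\alpha,a,b)\in\mathcal{A}\times\mathbb{F}^2$, and entries
$\chi(\alpha uv+au+bv)$.

The inner product of two columns is $\sum_{u,v}\chi(\alpha uv+au+bv)$,
where $(\alpha,a,b)$ is the difference of their labels. For $\alpha=0$
it equals $p$ if $a=b=0$, and $0$ otherwise. For $\alpha\ne0$ the sum
over $u$ vanishes unless $\alpha v=a$, so the inner product is
$\pm\sqrt p$. Hence
\[
  \Gamma:=p^{-1/2}U^\top U+\one\one^\top
\]
is a $(B,\gamma)$-pattern. It suffices to show that $(Uz,\one^\top z)$
takes at most $2^{B/2}$ values on $\{0,1\}^B$, since we can then take
a largest fiber as $Z$.

Group the columns by $\alpha$, so that
$Uz=\sum_{\alpha}D_\alpha Hz_\alpha$. Here $z_\alpha\in\{0,1\}^p$, the
matrix $D_\alpha$ is diagonal with entries $\pm1$, and $H$ is the
character table of the additive group
$\mathbb{F}^2\cong\mathbb{F}_2^r$. Put $\sigma:=r/2-\rho$, which is
positive for large $r$. We count separately the remainders and the
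quotients of $Uz$ on division by $2^\sigma$.

\emph{Remainders.} In binary coordinates $\xi\in\{0,1\}^r$, each
column of $H$ is a product of distinct factors $1-2\xi_j$. Therefore
\[
  (Hz_\alpha)(\xi)=\sum_{J\subseteq\{1,\dots,r\}}
  (-2)^{|J|}a_J\prod_{j\in J}\xi_j
\]
with integers $a_J$. Modulo $2^\sigma$, this vector is determined by
the residues of the $a_J$ with $|J|<\sigma$. By the Chernoff bound
there are at most $p\exp(-2\rho^2/r)\le p/r^2$ such sets $J$. So
$Hz_\alpha$ has at most $2^{\sigma p/r^2}\le2^{p/r}$ possible
remainders, and $Uz$ has at most $2^{B/r}$.

\emph{Quotients.} We have $\|Hz_\alpha\|=\sqrt p\,\|z_\alpha\|\le p$,
so $\|Uz\|_1\le Lp^{3/2}$. The integer vector
$\lfloor Uz/2^\sigma\rfloor$ thus has $\ell_1$-norm at most
$L2^\rho p+p\le\nu p$, where $\nu:=2L2^\rho$. The number of such
vectors is at most
\[
  2^p\binom{\nu p+p}{p}\le\bigl(2\mathrm{e}(\nu+1)\bigr)^p
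  \le(16L2^\rho)^p .
\]

Altogether, the binary logarithm of the number of values of
$(Uz,\one^\top z)$ is at most
\[
  \frac Br+\frac BL\bigl(\rho+\log_2(16L)\bigr)+\log_2(B+1)
  =\Bigl(\frac14+o(1)\Bigr)B ,
\]
which is below $B/2$ for large $r$. \qed
\end{proof}

\begin{theorem}\label{thm:vertices}
There is a constant $c>0$ such that for all integers $100\le t\le cn$,
some graph on $n$ vertices has
\[
  \eta^*_{(t)}\ge
  \frac{c\,n}{\sqrt{\ln t}\;(\ln\ln t\cdot\ln\ln\ln t)^{1/4}} .
\]
\end{theorem}
\begin{proof}
Take the least $r$ allowed by Proposition~\ref{prop:pattern} for which
$B\ge10\lceil\log_2(t+1)\rceil$. Consecutive values of $B$ have
bounded ratio, so
\[
  B=O(\ln t),\qquad L=O\bigl(\sqrt{\ln\ln t\cdot\ln\ln\ln t}\bigr),
  \qquad B/L\le\gamma^2\le B .
\]
Put $s:=\lfloor n/(80B)\rfloor$. We have $B=O(\ln n)$ and
$n\ge100/c$. Hence for small $c$ both $s\ge s_0$ and~\eqref{eq:slarge}
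hold.

Let $D:=\lceil\log_2\min\{s,t+1\}\rceil\le B/10$. The Sauer--Shelah
lemma~\cite{Sauer,Shelah} states that a subset of $\{0,1\}^B$ with
more than $\sum_{i<D}\binom Bi$ elements takes all $2^D$ values on
some $D$ coordinates. It applies to $Z$, because
$\sum_{i\le B/10}\binom Bi\le2^{0.47B}$. We may assume that these are
the first $D$ coordinates.

Apply Proposition~\ref{prop:blowup} with any $z^0\in Z$, with
$s_i:=2s+2^i$ for $i\le D$, and with $s_i:=2s$ for $i>D$. This is
allowed since $2^D\le2s$. For each $z\in Z$ the gadget has a minimizer
of cardinality
\[
  2s\,\one^\top z^0+\sum_{i=1}^D2^iz_i .
\]
It therefore has length $2^D\ge\min\{s,t+1\}$, and it has margin
$\gamma s/16$.

We extend it to length $t+1$ with $(\gamma s)$-switches, which have
the same margin. By Observation~\ref{obs:extend}, at most
$1+\log_2\gamma+t/(\gamma s)\le\gamma+t/(\gamma s)$ of them are
needed. For $c\le1/48$, the total number of vertices is
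\[
  N\le4Bs+6\gamma^2s+6t\le10Bs+6t\le n/4 .
\]
All weights are bounded in absolute value by $\Lambda:=6Bs\le n/4$.
Lemma~\ref{lem:anchor} now gives a graph on $n$ vertices with
\[
  \eta^*_{(t)}\ge\frac{\gamma s}{16}
  =\Omega\Bigl(\frac{n}{\sqrt{BL}}\Bigr),
\]
and the estimates for $B$ and $L$ complete the proof. \qed
\end{proof}

\begin{corollary}\label{cor:worstmean}
The maximum of $\bar\eta^*$ over graphs on $n$ vertices is
$n/(\ln n)^{1/2+o(1)}$.
\end{corollary}
\begin{proof}
The upper bound is Corollary~\ref{cor:mean}. For the lower bound, use
$\bar\eta^*\ge(t/n)\,\eta^*_{(t)}$ and Theorem~\ref{thm:vertices} with
$t=\lfloor cn\rfloor$. \qed
\end{proof}

\section{Penalty Bounds: Comparison with the Pure Quadratic Encoding}
\label{sec:comparison}

The sufficient conditions of~\cite{KKP} are
$\eta>\min\{\tilde m_k,k-1\}$ without the linear term and half of this
with it, where $\tilde m_k$ is the value of any feasible solution. In
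the worst case their means over $k$ are of order $n$. For the pure
quadratic encoding this order is correct, since the complete graph has
$\eta_k^0=k-1$. With the linear term it is still correct for an
individual cardinality, by Theorem~\ref{thm:vertices} with $t=100$,
but no longer on average. We can also compare the two optimal
penalties on the same graph.

\begin{corollary}[Benefit of the linear penalty]\label{cor:threshold}
There are constants $c,C>0$ with the following properties.
\begin{enumerate}
\item[(a)] Every graph with $n$ vertices, $m\ge2n$ edges and density
  $\varrho:=m/\binom n2$ satisfies
  \[
    \bar\eta^*\le\frac{C}{\sqrt{\varrho\ln n}}\;\bar\eta^0 .
  \]
\item[(b)] For all integers $s_0\le s\le cn/\ln n$ there is a graph
  with $n$ vertices and density $\Theta(s/n)$ for which
  $\bar\eta^*\ge c\,\bar\eta^0>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
In a graph of maximum degree $\Delta$ we have $0\le d_l\le\Delta$ for
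all $l$. Proposition~\ref{prop:formula} then gives
$d_k\le\eta_k^0\le\Delta$.

\emph{(a)} We have
$\bar\eta^0\ge q_{n-1}/(n-1)=(m-\Delta)/(n-1)\ge m/(2n)$, while
$\bar\eta^*=O(\sqrt{m/\ln n})$ by Corollary~\ref{cor:mean}.

\emph{(b)} Let $t:=\lfloor n/48\rfloor$, and take a union of $T$
$s$-switches of length $t+1$ as in~\eqref{eq:T}. For small $c$ we have
$sT\le n/24$, so its number of vertices satisfies $2t\le N\le n/4$.
Lemma~\ref{lem:anchor} with $\Lambda=6s$ gives a graph on $n$ vertices
with at least $12st$ edges and with $\Delta\le22s$. In this graph
$\bar\eta^0\ge\bar\eta^*\ge ts/(16n)$ and $\bar\eta^0\le22s$. \qed
\end{proof}

These results concern orders of growth. With the constant $17$,
Theorem~\ref{thm:upper} does not improve the numerical penalties on
the benchmark graphs of~\cite{KKP}. It also does not identify the
exceptional cardinalities or supply the multiplier $\lambda$.

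\section{Summary and Outlook}
\label{sec:summary}

We have shown that the optimal quadratic penalties at different
cardinalities cannot all be of the worst-case order at once. For any
quadratic objective with bounded couplings, only boundedly many
cardinalities need a penalty that is a fixed fraction of $n$. For the
sparsest $k$-subgraph problem we have determined the worst case of the
$t$-th largest penalty up to constants in terms of the number of
edges. In terms of the number of vertices we have found the exact
exponent of the logarithm. The density above which the linear term
always gains an unbounded factor is of order $1/\ln n$.

Two questions remain. The first is the factor
$(\ln\ln t\cdot\ln\ln\ln t)^{1/4}$ between Theorems~\ref{thm:upper}
and~\ref{thm:vertices}. In our construction it is the price of making
exponentially many configurations tie exactly, and we do not know how
much of it is necessary. The second concerns several simultaneous
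cardinality constraints. There the optimal value is a function on a
higher-dimensional grid, and the counting of ascents would need a
replacement.

\end{document}
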